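# Mixing for Hypotheses: Littlestone Dimension in Place of the State Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral gap controls how fast a Markov chain averages one fixed function, yet general bounds for learning from a trajectory are stated in terms of the mixing time. The mixing time can be larger by the logarithm of the number of states, and it can be infinite. In this paper, we show that the Littlestone dimension $L$ of the hypothesis class replaces this logarithm, at a nearly linear price. Under a spectral gap $\gamma$, the class mixes to accuracy $\epsilon$ in $O(L\gamma^{-1}\log(2L/\epsilon))$ steps, and $\Omega(L/\gamma)$ steps can be necessary. The main tool is a decoupling theorem: after $5L+2$ weakly correlated transitions, any data-dependent hypothesis can be rounded to a function that is almost independent of the future. As a consequence, hold-out validation on $n$ steps has error $\tilde O(1/\sqrt{\gamma n}+L/(\gamma n))$, and both terms are necessary. We also prove uniform convergence at the rate $O(\sqrt{d/(\gamma n)}+L^2\log n/(\gamma n))$, where $d$ is the VC dimension. None of these bounds depends on the state space.

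## 1 Introduction

Many learning problems provide a single dependent trajectory in place of independent samples. Suppose that we train a classifier on the first part of the trajectory and test it on what follows. How long must we wait before the test is fair? How long must the trajectory be before every classifier in the class has an empirical error close to its true error?

For a Markov chain, the usual answer is to wait until the chain has forgotten its state. If the chain is reversible, with absolute spectral gap $\gamma$ and smallest stationary probability $\pi_{\min}$, this can take order $\gamma^{-1}\log(1/\pi_{\min})$ steps [LP17]. The factor $\gamma^{-1}$ is already needed for a single function. The second factor describes the state space and has no relation to the learning problem. When states are long sequences or contain hidden variables, it can dominate everything else.

For a finite class $\mathcal H$, a union bound replaces this factor with $\log|\mathcal H|$. With independent data, the next step would be to replace $\log|\mathcal H|$ with a combinatorial dimension by symmetrization. A trajectory does not have the required symmetry. This leaves a basic problem: **can a dimension of the class take the place of the size of the state space, and at what price?**

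In this work, we show that the Littlestone dimension $L$ can, and we determine the price up to a logarithmic factor. In Section 3 we prove a **decoupling theorem**. The chain may remember the identity of a hypothesis for an arbitrarily long time. However, after $O(L)$ weakly correlated transitions, the hypothesis can be replaced by a function that makes almost the same predictions and that the chain has forgotten.

In Section 4 we deduce that the **mixing time of the class** is $\tilde O(L/\gamma)$, and we give a lower bound of $\Omega(L/\gamma)$. We also show that the corresponding statement for real-valued classes is false. In Section 5 we apply these results to hold-out validation, where our bound is tight up to logarithms, and to uniform convergence. There we obtain the rate of $\gamma n$ independent samples, plus a lower-order term that is quadratic in $L$. We do not know whether this last term can be made linear.

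### 1.1 Examples of Littlestone Classes

Finite Littlestone dimension characterizes online learnability [Lit88, BPS09]. Every finite class has $L\le\log_2|\mathcal H|$, but $L$ can be far smaller. Sets of at most $L$ points have Littlestone dimension at most $L$. So do linear subspaces of dimension at most $L$ over any field, and zero sets of polynomials from an $L$-dimensional space. All of these classes can be infinite.

### 1.2 Related Work

Most bounds for dependent data compare the trajectory with independent blocks, following Berbee [Ber79] and Yu [Yu94]; see also [KV02, MR08]. This requires $\beta$-mixing, which is mixing in total variation. For Markov chains, the resulting bounds depend on the mixing time or on its averaged form [WA24]. Gamarnik [Gam03] extended PAC learning to finite and countable chains. Adams and Nobel [AN10] proved uniform convergence for countable VC classes under every stationary ergodic process, without a rate.

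A second line of work uses only the spectral gap and proves concentration for a fixed function [Gil98, Lez98, JSF18]. These inequalities extend to a class through its cardinality or its bracketing numbers, and neither is bounded in terms of $L$. The closest work in aim is that of Rabinovich, Ramdas, Jordan and Wainwright [RRJW20]. They studied function-specific mixing times and observed that little is known about mixing for restricted classes of functions. Class-specific dependence coefficients also appear in [DP05].

For Littlestone classes, martingale laws of large numbers compare empirical averages with averages of *conditional* distributions [RST15, ABD+21]. We use an argument of this kind in Section 5.2. Our task is to compare those conditional distributions with the stationary one.

Our rounding procedure builds on the good sets of Malliaris and Shelah [MS14], and on the iterated majority votes studied by Malliaris, Medrano Martín del Campo and Moran [MMM25]. The deep functions of Section 3.1 are related to the irreducible classes of [GGKM21]. Tracking a rank that grows as information is forgotten is an idea from stability theory in logic. The principle that weakly correlated variables cannot agree on a nonconstant value goes back to Witsenhausen [Wit75]. The new step is a potential that combines rank with conditional probability, and this is what makes the number of transitions linear in $L$.

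## 2 Definitions

All state spaces are countable, and all random functions take countably many values. The letter $C$ denotes absolute constants.

### 2.1 Maximal Correlation and Spectral Gap

The **maximal correlation** $\rho(Z,Z')$ is the norm of the conditional expectation operator on centered functions. That is, it is the least $\theta\ge 0$ such that
$$
\operatorname{Var}\big(\mathbb E[u(Z)\mid Z']\big)\le\theta^2\operatorname{Var}\big(u(Z)\big)\quad\text{for all square-integrable }u. \tag{1}
$$
It is symmetric, and it is submultiplicative along a Markov chain.

Let $(Z_t)$ be a stationary Markov chain with transition operator $P$ and marginal $\pi$. It has **spectral gap** $\gamma\in(0,1]$ if $\rho(Z_0,Z_1)\le1-\gamma$. For a reversible chain, this says that the absolute spectral gap is at least $\gamma$. Our upper bounds do not need reversibility. We write
$$
\pi(h)=\mathbb E\,h(Z_0),\qquad \pi_n(h)=\frac1n\sum_{t=1}^n h(Z_t).
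$$

### 2.2 Littlestone Dimension and the Mixing Time of a Class

Consider a complete binary tree whose internal nodes are labeled by points of a set $\mathcal X$. A branch assigns a bit to each point on it, according to the direction it takes there. A class $U\subseteq\{0,1\}^{\mathcal X}$ shatters the tree if every branch agrees with some member of $U$. The **Littlestone dimension** $\operatorname{Ldim}U$ is the largest depth of a shattered tree, with $\operatorname{Ldim}\emptyset=-1$. If $U$ is nonempty and has finite dimension, then for each $x$, one of the two classes $\{g\in U:g(x)=b\}$ has dimension smaller than that of $U$.

Throughout, $\mathcal H$ is a nonempty class with $\operatorname{Ldim}\mathcal H\le L$ and VC dimension at most $d$, where $1\le d\le L$. In Sections 4 and 5, its domain is the state space. This covers noisy labels and hidden states. Indeed, if a state $z$ determines an example $(x(z),y(z))$, then passing from classifiers $h$ to losses $z\mapsto\mathbb I[h(x(z))\ne y(z)]$ increases neither dimension.

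**Definition 1.** The **mixing time of $\mathcal H$** is $t_{\mathcal H}(\epsilon)=\min\{t\ge1:\beta_{\mathcal H}(t)\le\epsilon\}$, where
$$
\beta_{\mathcal H}(t)=\mathbb E\sup_{h\in\mathcal H}\big|P^th(Z_0)-\pi(h)\big|.
$$

The supremum is inside the expectation, so the hypothesis may depend on the starting state. If $\mathcal H$ contains all sets, then $\beta_{\mathcal H}$ is the usual $\beta$-mixing coefficient.

## 3 Decoupling a Hypothesis from the Future

Our main technical result holds for any Markov chain, stationary or not, and for any domain $\mathcal X$.

**Theorem 2** (Proof in Appendix A.2). *Let $\epsilon\in(0,1)$ and $m=5L+2$. Let $F,Z_0,Z_1,\dots,Z_m$ be a Markov chain with $F\in\mathcal H$ and*
$$
\rho(Z_t,Z_{t+1})\le\theta:=\frac{\epsilon^2}{3600(L+1)^8}\qquad(0\le t<m).
$$
*Then there is a random function $G:\mathcal X\to\{0,1\}$, determined by $(F,Z_0,\dots,Z_{m-1})$, such that:*

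*(a) for every $x\in\mathcal X$, $\ \mathbb P\big(F(x)\ne G(x)\mid G,Z_m\big)\le\epsilon$ almost surely;*

*(b) the law of $(G,Z_m)$ is within total variation distance $\epsilon$ of the product of its marginals.*

The function $G$ need not belong to $\mathcal H$. For example, let $F$ be the indicator of the single point $Z_0$ in a very large expander. Then $Z_m$ reveals a great deal about $F$, but we can take $G\equiv0$.

To construct $G$, we carry a function along the chain. After each transition, we examine its conditional law given the new state, and replace groups of similar functions by their majority vote. The next two subsections supply a measure of progress and a rule for forming the groups.

### 3.1 Deep Functions

For any function $f$ and any $S\subseteq\mathcal X$, let $\mathcal H[f,S]=\{h\in\mathcal H:h=f\text{ on }S\}$.

**Definition 3.** Let $0\le r\le L$. A function $f:\mathcal X\to\{0,1\}$ is **$r$-deep** if $\operatorname{Ldim}\mathcal H[f,S]\ge r$ whenever $|S|\le L+1-r$.

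Every member of $\mathcal H$ is $0$-deep. A majority vote inherits the depth of its voters, plus the dimension of the set of voters.

**Lemma 4.** *(i) Every set of $r$-deep functions has Littlestone dimension at most $L-r$.*

*(ii) Let $\mu$ be a finitely supported distribution on $r$-deep functions, and let $k\ge0$. Suppose that $\mu\{g:g(x)\ne f(x)\}\le\frac1{2(L+1)}$ for all $x$, and that every $U$ with $\mu(U)\ge\frac12$ has $\operatorname{Ldim}U\ge k$. Then $r+k\le L$, and $f$ is $(r+k)$-deep.*

*Proof.* Let $U$ be a set of $r$-deep functions that agree with $f$ on $S$. Suppose that $U$ shatters a tree of depth $k$, where $|S|+k\le L+1-r$. For each branch, choose $g\in U$ that agrees with it, and let $S'$ consist of $S$ and the points on the branch. Then $\mathcal H[g,S']$ shatters a tree of depth $r$. Attaching these trees to the leaves gives
$$
\operatorname{Ldim}\mathcal H[f,S]\ge r+k. \tag{2}
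$$
With $S=\emptyset$ and $k=L+1-r$, this contradicts $\operatorname{Ldim}\mathcal H\le L$, which proves (i).

For (ii), applying (i) to the support of $\mu$ gives $r+k\le L$. Let $|S|\le L+1-r-k$. By a union bound, the functions in the support that agree with $f$ on $S$ have mass at least $\frac12$. Hence (2) applies. ∎

### 3.2 Rounding a Distribution

**Lemma 5** (Proof in Appendix A.1). *Let $M\ge4(L+1)^2$ be a power of two. Let $\nu$ be a finitely supported measure on $r$-deep functions, of total mass at most $1$. Its support can be partitioned into cells $B$, each with a **center** $f_B$ and a **height** $i_B\in\{0,\dots,L-r\}$, such that:*

*(i) $f_B$ is $(r+i_B)$-deep, and $B=\{f_B\}$ if $i_B=0$;*

*(ii) $\nu\{g\in B:g(x)\ne f_B(x)\}\le\frac{2i_B}{M}\,\nu(B)$ for all $x$;*

*(iii) for every integer $\ell\ge0$ and every set $U$ of functions,*
$$
\sum_{B:\ f_B\in U,\ \nu(B)\le M^{-\ell}}\nu(B)\ \le\ 2(L+1)\,M^{\min\{\operatorname{Ldim}U,\,L\}-\ell}.
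$$

We can now explain why $O(L)$ transitions suffice. Suppose that the current function is $r$-deep and has conditional probability about $M^{-\ell}$. After one transition, there are three possibilities.

1. **It is not merged, and its probability does not fall.** By (1), it is then typically almost as likely under the unconditional law. One more transition decouples it.
2. **It is not merged, and its probability falls.** Then $\ell$ increases.
3. **It is merged into a majority vote.** Then $r$ increases, but $\ell$ may drop by a large amount.

Property (iii) survives a transition, because a transition averages conditional laws. It forces any group that causes a large drop in $\ell$ to have large dimension. By Lemma 4, the drop is then repaid in depth. As a result, $4r+\ell$ increases in both of the last two cases.

## 4 The Mixing Time of a Littlestone Class

### 4.1 Upper Bound

**Theorem 6** (Proof in Appendix B.1). *For every stationary chain with spectral gap $\gamma$ and every $\epsilon\in(0,1)$,*
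$$
t_{\mathcal H}(\epsilon)\le\frac{CL}{\gamma}\log\frac{2L}{\epsilon}.
$$

### 4.2 Optimality

The linear dependence on $L$ cannot be improved, even when the VC dimension is constant.

**Theorem 7** (Proof in Appendix B.2). *Let $L\ge3$, $\gamma\in(0,\frac12]$ and $\eta\in(0,\frac14)$. There are a finite reversible chain with spectral gap $\gamma$, a class $\mathcal H$ with $\operatorname{Ldim}\mathcal H\le L$ and VC dimension at most $2$, and a hypothesis $F\in\mathcal H$ determined by $Z_0$, such that $\pi(F)\le\eta$ and*
$$
\mathbb P\Big(F(Z_t)=1\text{ for all }0\le t\le\frac{L}{32\gamma}\Big)\ge\frac34.
$$
*In particular, $t_{\mathcal H}(\frac12)>L/(32\gamma)$. For any $\theta>0$, one can instead arrange that $\rho(Z_0,Z_1)\le\theta$ and that $F(Z_t)=1$ surely for $0\le t\le\lfloor(L-1)/2\rfloor$.*

Thus the worst-case value of $t_{\mathcal H}(\frac12)$ is $L/\gamma$, up to a factor $O(\log L)$. The last sentence shows that the number of transitions in Theorem 2 is optimal up to a constant factor, however weak each correlation is.

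One might expect Theorem 6 to hold for every class that is learnable online. For real-valued classes, the analogue of $L$ is the sequential fat-shattering dimension $\operatorname{sfat}_\alpha$ [RST15]. In its definition, each node carries a point $x$ and a threshold $s$, and the two directions require $f(x)\ge s+\alpha/2$ and $f(x)\le s-\alpha/2$.

**Proposition 8** (Proof in Appendix B.2). *For every $T$, there are a finite reversible chain with spectral gap $\frac12$ and a class $\mathcal F$ of $[0,1]$-valued functions such that $\operatorname{sfat}_\alpha(\mathcal F)\le1+2/\alpha$ for all $\alpha>0$, but $t_{\mathcal F}(\frac12)>T$.*

So Theorem 6 depends on the hypotheses being discrete, and not only on their sequential complexity.

## 5 Implications for Generalization

In this section, the chain is stationary with spectral gap $\gamma$, $n\ge2$, and $\delta\in(0,\frac12]$.

### 5.1 Hold-out Validation

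Let an arbitrary algorithm choose $F\in\mathcal H$ from the trajectory up to time $0$. Formally, $F$ is conditionally independent of $(Z_t)_{t\ge1}$ given $Z_0$. We evaluate $F$ on the next $n$ states.

**Theorem 9** (Proof in Appendix C.2). *With probability at least $1-\delta$,*
$$
|\pi_n(F)-\pi(F)|\le C\sqrt{\frac{\log(1/\delta)}{\gamma n}}+\frac{CL\log(n/\delta)}{\gamma n}.
$$

The first term is the usual error for a fixed hypothesis, and it is already needed for a two-state chain. The second is the cost of the dependence between training and validation data. By Theorem 7, a term of order $\min\{1,L/(\gamma n)\}$ is necessary whenever $L\ge32\gamma$.

### 5.2 Uniform Convergence

We now allow the hypothesis to depend on the same states on which it is evaluated.

**Theorem 10** (Proof in Appendix C.3). *We have*
$$
\mathbb E\sup_{h\in\mathcal H}|\pi_n(h)-\pi(h)|\le C\sqrt{\frac d{\gamma n}}+\frac{CL^2\log n}{\gamma n}.
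$$
*Moreover, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$
|\pi_n(h)-\pi(h)|\le C\sqrt{\frac{\pi(h)\,d\log(n/\delta)}{\gamma n}}+\frac{CL^2\log(n/\delta)}{\gamma n}.
$$

Applied to the loss class, this shows that empirical risk minimization reaches expected excess risk $\epsilon$ after $O(d/(\gamma\epsilon^2))+\tilde O(L^2/(\gamma\epsilon))$ steps. In the realizable case, $\tilde O(L^2/(\gamma\epsilon))$ steps suffice. The learner needs no knowledge of the chain.

## 6 Conclusion

A chain with spectral gap $\gamma$ mixes for a class of Littlestone dimension $L$ within $\tilde O(L/\gamma)$ steps, whatever its state space, and this is optimal up to a logarithm. The same argument gives a nearly tight bound for hold-out validation, and a sample complexity that is polynomial in $L$.

Three questions remain. First, we do not know whether the factor $\log L$ in Theorem 6 is necessary. Second, for uniform convergence at constant accuracy, Theorems 7 and 10 place the worst-case trajectory length between $\Omega(L/\gamma)$ and $\tilde O(L^2/\gamma)$, and we have not closed this gap. Third, finite Littlestone dimension is sufficient but not necessary: thresholds on the line mix quickly because they have small bracketing numbers. A condition that covers both cases would be of interest.

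## A Proofs for Section 3

### A.1 Proof of Lemma 5

Start with singleton cells of height $0$, each centered at its only element. For $i,j\ge0$, bucket $(i,j)$ consists of the cells of height $i$ and mass in $(2^{-j-1},2^{-j}]$. Apply the following operations while possible, always giving priority to the first.

**Uniting.** If two cells have the same center and height, replace them by their union, with that center and height. This preserves (i) and (ii).

**Merging.** Suppose that a set $U$ of centers from one bucket $(i,j)$ satisfies $|U|>M^{\operatorname{Ldim}U}$. Choose such a set that is minimal under inclusion, and put $k=\operatorname{Ldim}U$. Sets with at most one element do not satisfy the inequality, so $k\ge1$.

For each $x$, choose $f(x)$ so that $U_x=\{g\in U:g(x)\ne f(x)\}$ has dimension at most $k-1$. By minimality,
$$
|U_x|\le M^{k-1}<|U|/M.
$$
Every subset containing at least half of $U$ has at least two elements, and so has dimension at least $1$. Lemma 4(ii), applied to the uniform distribution on $U$, shows that $r+i+1\le L$ and that $f$ is $(r+i+1)$-deep.

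Replace the cells of this bucket with centers in $U$ by their union, with center $f$ and height $i+1$. Their masses differ by a factor of at most $2$. Hence the cells with centers in $U_x$ carry at most a $2/M$ fraction of the union. In the other cells, at most a $2i/M$ fraction disagrees with $f$ at $x$. Thus (i) and (ii) are preserved.

Each operation reduces the number of cells, so the procedure stops. At that point, the cells of any one bucket have distinct centers, and these centers form a set of dimension at most $L$ by Lemma 4(i). Since no merge is possible, for any $U$ at most $M^{\min\{\operatorname{Ldim}U,L\}}$ cells of the bucket have their center in $U$. Summing over at most $L+1$ heights, and over all $j$ with $2^{-j}\le M^{-\ell}$, gives (iii). ∎

### A.2 Proof of Theorem 2

Choose a power of two $M$ with
$$
30(L+1)^4/\epsilon\le M<60(L+1)^4/\epsilon.
$$
Then $\theta\le M^{-2}$.

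We construct pairs $W_t=(F_t,\lambda_t)$. Here $F_t$ is a function, and the label $\lambda_t$ is either "frozen" or a pair $(r,\ell)\in\{0,\dots,L\}^2$. The pair $W_{t+1}$ will be a deterministic function of $(W_t,Z_{t+1})$. Define
$$
\nu^{r,\ell}_{t,z}(f)=\mathbb P\big(F_t=f,\ \lambda_t=(r,\ell)\mid Z_t=z\big).
$$
We maintain the invariant that $\nu^{r,\ell}_{t,z}$ is supported on $r$-deep functions and that
$$
\nu^{r,\ell}_{t,z}(U)\le M^{\operatorname{Ldim}U-\ell+1}\quad\text{for every set }U. \tag{3}
$$
It holds at time $0$ with $W_0=(F,(0,0))$.

**Step 1: The transition.** A frozen pair never changes. For a label $(r,\ell)$ and a value $z'$ of $Z_{t+1}$, let
$$
\bar\nu(f)=\mathbb P\big(F_t=f,\ \lambda_t=(r,\ell)\mid Z_{t+1}=z'\big)=\mathbb E\big[\nu^{r,\ell}_{t,Z_t}(f)\mid Z_{t+1}=z'\big].
$$
The second equality is the Markov property. Being an average, $\bar\nu$ also satisfies the invariant.

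Restrict $\bar\nu$ to a finite set that carries all but a $1/M$ fraction of its mass, and apply Lemma 5. The *level* of a cell $B$ is the integer $\ell'\ge0$ such that $M^{-\ell'-1}<\bar\nu(B)\le M^{-\ell'}$. On the event $\{\lambda_t=(r,\ell),\ Z_{t+1}=z'\}$, use the first of the following rules that applies.

- **Loss.** If $F_t$ lies in no cell, or in a cell of level $\ell'>L$, set $W_{t+1}=(F_t,\text{frozen})$.
- **Stall.** If its cell has height $0$ and level $\ell'\le\ell$, set $W_{t+1}=(F_t,\text{frozen})$.
- **Advance.** Otherwise, let $B$ be its cell, and set $W_{t+1}=(f_B,(r',\ell'))$, where
$$
r'=r+\max\{i_B,\ \ell-\ell'-2\}.
$$

**Step 2: The invariant is preserved.** We first check that in an advance, $r'\le L$ and $f_B$ is $r'$-deep. If the maximum equals $i_B$, this is Lemma 5(i). Otherwise, let $U\subseteq B$ carry at least half of the mass of $B$. Then $\bar\nu(U)>M^{-\ell'-2}$, so (3) gives $\operatorname{Ldim}U\ge\ell-\ell'-2$. By Lemma 5(ii), the distribution $\bar\nu(\cdot\mid B)$ disagrees with $f_B$ at each point with probability at most $2L/M\le\frac1{2(L+1)}$. The claim follows from Lemma 4(ii).

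Next, sum Lemma 5(iii) over the $(L+1)^2$ old labels. This gives
$$
\nu^{r',\ell'}_{t+1,z'}(U)\le2(L+1)^3M^{\operatorname{Ldim}U-\ell'}\le M^{\operatorname{Ldim}U-\ell'+1},
$$
which is (3) at time $t+1$.

**Step 3: Every pair freezes.** Each advance increases $4r+\ell$ by at least $1$. Indeed, if $i_B=0$, then $\ell'>\ell$ and $r'=r$. If $i_B\ge1$, then $r'-r\ge1$ and
$$
\ell-\ell'\le(r'-r)+2\le3(r'-r).
$$
Since $0\le4r+\ell\le5L$, the pair $W_{5L+1}=W_{m-1}$ is frozen. Set $G=F_{m-1}$.

**Step 4: Proof of (a).** If $W_{t+1}$ is frozen, then $F_{t+1}=F_t$. Given $Z_{t+1}$, any other value of $W_{t+1}$ corresponds to a disjoint union of events $\{\lambda_t=(r,\ell),\ F_t\in B\}$, where each cell $B$ has center $F_{t+1}$. Hence Lemma 5(ii) gives
$$
\mathbb P\big(F_t(x)\ne F_{t+1}(x)\mid W_{t+1},Z_{t+1}\big)\le2L/M.
$$
By the Markov property, further conditioning on $Z_{t+2},\dots,Z_m$ does not change this probability. The pair $(G,Z_m)$ is a function of $(W_{t+1},Z_{t+1},\dots,Z_m)$, so the same bound holds given $(G,Z_m)$. Summing over $t$ gives $2Lm/M\le\epsilon$.

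**Step 5: Losses are rare.** Apply Lemma 5(iii) with $\ell=L+1$ and with $U$ the set of all functions. The probability of a loss in one transition is then at most $1/M+2(L+1)^3/M$. Over all transitions, it is at most $15(L+1)^4/M\le\epsilon/2$.

**Step 6: Most stalls are regular.** Fix $t\le m-2$ and a label $(r,\ell)$. Put
$$
u_f=\nu^{r,\ell}_{t,Z_t}(f),\qquad v_f=\mathbb E[u_f\mid Z_{t+1}],\qquad a_f=\mathbb E\,u_f.
$$
By (3), $u_f\le M^{1-\ell}$. So (1) gives $\operatorname{Var}(v_f)\le\theta^2M^{1-\ell}a_f$.

A stall at $f$ from this label requires $v_f>M^{-\ell-1}$. Call the stall *regular* if $v_f\le2a_f$, and *irregular* otherwise. In an irregular stall,
$$
v_f\le M^{\ell+1}v_f^2\le4M^{\ell+1}(v_f-a_f)^2.
$$
Since $v_f$ is the conditional probability of $W_t=(f,(r,\ell))$ given $Z_{t+1}$, the probability of an irregular stall at $f$ is at most
$$
4M^{\ell+1}\operatorname{Var}(v_f)\le4\theta^2M^2a_f.
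$$
For each $t$, the numbers $a_f$ sum to at most $1$ over all functions and labels. Thus irregular stalls have total probability at most $4m\theta^2M^2$.

**Step 7: Proof of (b).** With $t$ and $(r,\ell)$ as above, let $s_f$ be the conditional probability, given $Z_{t+1}$, of a regular stall at $f$. Then $0\le s_f\le2a_f$, so $\operatorname{Var}(s_f)\le a_f^2$. Since $t+1<m$, we have $\rho(Z_{t+1},Z_m)\le\theta$. Therefore
$$
\mathbb E\big|\mathbb E[s_f\mid Z_m]-\mathbb E\,s_f\big|\le\theta a_f.
$$
Let $E$ be the event of a loss or an irregular stall. By the Markov property, $\mathbb P(G=f,\,E^c\mid Z_m)$ is the sum of $\mathbb E[s_f\mid Z_m]$ over all times and labels. The total variation distance in (b) is therefore
$$
\frac12\sum_f\mathbb E\big|\mathbb P(G=f\mid Z_m)-\mathbb P(G=f)\big|\le m\theta+\mathbb P(E)\le\frac{5m}{M^2}+\frac\epsilon2\le\epsilon.\qquad∎
$$

## B Proofs for Section 4

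### B.1 Proof of Theorem 6

Take $\theta$ from Theorem 2, and put $s=\lceil\gamma^{-1}\log(1/\theta)\rceil$. Then $\rho(Z_0,Z_s)\le\theta$. So Theorem 2 applies to the chain $Z_0,Z_s,Z_{2s},\dots,Z_\tau$, where
$$
\tau=(5L+2)s\le\frac{CL}{\gamma}\log\frac{2L}{\epsilon}. \tag{4}
$$

Let $F\in\mathcal H$ be any function of $Z_0$, and let $G$ be given by Theorem 2. By (a),
$$
\mathbb P\big(F(Z_\tau)\ne G(Z_\tau)\big)\le\epsilon,\qquad\mathbb E\,\pi(F\ne G)\le\epsilon.
$$
By (b), $|\mathbb E\,G(Z_\tau)-\mathbb E\,\pi(G)|\le\epsilon$. Writing $\Delta_h=P^\tau h(Z_0)-\pi(h)$, we obtain $|\mathbb E\,\Delta_F|\le3\epsilon$.

Choosing $F$ to approach each supremum shows that $\mathbb E\sup_h\Delta_h\le3\epsilon$ and $\mathbb E\sup_h(-\Delta_h)\le3\epsilon$. For any fixed $h_0\in\mathcal H$,
$$
\sup_h|\Delta_h|\le\sup_h\Delta_h+\sup_h(-\Delta_h)+|\Delta_{h_0}|,
$$
and $\mathbb E|\Delta_{h_0}|\le\theta\le\epsilon$ by (1). Hence $\beta_{\mathcal H}(\tau)\le7\epsilon$. Replacing $\epsilon$ by $\epsilon/7$ finishes the proof. ∎

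### B.2 Proofs of Theorem 7 and Proposition 8

For every prime $p\equiv1\pmod4$, there are finite $(p+1)$-regular graphs of arbitrarily large girth on which the stationary simple random walk has $\rho(Z_0,Z_1)\le2\sqrt p/(p+1)$ [LPS88]. For $p=17$, this bound is less than $\frac12$.

Fix an integer $R\ge1$. Choose such a graph with girth greater than $8R+1$, and so large that every ball of radius $R$ has uniform measure at most $\eta$. Write $|uv|$ for graph distance. Each ball of radius $2R$ is isometric to a tree, so any four of its points satisfy
$$
|ab|+|wx|\le\max\{|aw|+|bx|,\ |bw|+|ax|\}. \tag{5}
$$

**Claim.** *Let $x_1,\dots,x_k$ be vertices, let $r_1,\dots,r_k\le R$, and let $K_j=\{v:|vx_i|\le r_i\text{ for all }i\le j\}$. Suppose that $K_k\ne\emptyset$, and that for each $j\ge2$, some $w\in K_{j-1}$ has $|wx_j|\ge r_j+\Delta$, where $\Delta>0$. Then $k\le1+2R/\Delta$.*

All the points involved lie within distance $2R$ of $x_1$. For $a,b\in K_j$, inequality (5) gives
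$$
|ab|+r_j+\Delta\le\operatorname{diam}K_{j-1}+r_j.
$$
So the diameter drops by at least $\Delta$ at each step. Since $\operatorname{diam}K_1\le2R$, the claim follows.

**Proof of Theorem 7.** Put $R=\lfloor(L-1)/2\rfloor\ge L/4$, and let $\mathcal H$ consist of the indicators of balls of radius $R$. Apply the claim to the all-ones branch of a shattered tree, with $r_j=R$ and $\Delta=1$. This gives $\operatorname{Ldim}\mathcal H\le2R+1\le L$. Given three points in one ball, (5) shows that any ball containing a farthest pair also contains the third point. Hence the VC dimension is at most $2$.

Take $p=17$. Let the chain make a random-walk move with probability $2\gamma$, and stay in place otherwise. It is reversible, and $\rho(Z_0,Z_1)\le(1-2\gamma)+\gamma=1-\gamma$. Let $F$ be the indicator of the ball centered at $Z_0$. The expected number of moves up to time $L/(32\gamma)$ is at most $R/4$. By Markov's inequality, the chain stays in this ball with probability at least $\frac34$. At all these times, $\beta_{\mathcal H}(t)\ge\frac34-\eta>\frac12$.

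For the last assertion, use the simple random walk with $p$ sufficiently large. ∎

**Proof of Proposition 8.** Use the simple random walk with $p=17$, $R\ge4T$ and $\eta=\frac18$. Let $\mathcal F$ consist of the functions $f_v(x)=\max\{0,1-|vx|/R\}$.

Follow the upper branch of an $\alpha$-shattered tree, with points $x_j$ and thresholds $s_j$. Both directions are realized at each node, so $s_j\ge\alpha/2$. The condition $f_v(x_j)\ge s_j+\alpha/2$ is then equivalent to $|vx_j|\le r_j:=R(1-s_j-\alpha/2)$. The condition $f_v(x_j)\le s_j-\alpha/2$ implies $|vx_j|\ge r_j+\alpha R$. By the claim, $\operatorname{sfat}_\alpha(\mathcal F)\le1+2/\alpha$.

Finally, $f_{Z_0}(Z_t)\ge\frac34$ for all $t\le T$, while $\pi(f_{Z_0})\le\frac18$. ∎

## C Proofs for Section 5

### C.1 Standard Tools

We use three known facts.

- **Nets** [Hau95]. For any distribution $\pi$ and any $\eta\in(0,1)$, a class of VC dimension at most $d$ contains an $\eta$-net of size at most $(C/\eta)^d$ for the distance $\pi(h\ne h')$.
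- **Independent samples** [DL01]. On $p$ independent samples, the expected uniform deviation of such a class is at most $C\sqrt{d/p}$.
- **Experts** [BPS09]. For a class of Littlestone dimension at most $L$ and a horizon $T$, there is a family of at most $\sum_{i\le L}\binom Ti$ deterministic rules, each of which labels $x_t$ using only $x_1,\dots,x_t$. For every sequence $x_1,\dots,x_T$ and every $h$ in the class, some rule outputs $h(x_t)$ for all $t$.

We also use a Bernstein inequality for chains with a spectral gap [Lez98, JSF18], and we include a short proof.

**Lemma 11.** *If $|f|\le1$, $\pi(f)=0$ and $\pi(f^2)\le\sigma^2$, then for $|u|\le\gamma/16$,*
$$
\mathbb E\exp\Big(u\sum_{t=1}^nf(Z_t)\Big)\le\exp\big(14nu^2\sigma^2/\gamma\big).
$$

*Proof.* Let $k=\lceil1/\gamma\rceil\le2/\gamma$ and $w=ku$, so that $|w|\le\frac18$. The operator $P^k$ has norm at most $\frac12$ on centered functions in $L^2(\pi)$. Define $g_0=1$ and $g_{j+1}=P^k(e^{wf}g_j)$. Put $a_j=\pi(g_j)$ and $b_j=\|g_j-a_j\|$. Since $\pi(e^{wf})\le1+w^2\sigma^2$ and $\|e^{wf}-1\|\le2|w|\sigma$, we have
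$$
a_{j+1}\le(1+w^2\sigma^2)a_j+2|w|\sigma b_j,\qquad b_{j+1}\le\tfrac12\|e^{wf}g_j-a_j\|\le|w|\sigma a_j+\tfrac23b_j.
$$
So $a_j+6|w|\sigma b_j$ grows by a factor of at most $1+7w^2\sigma^2$ per step, and $a_j\le\exp(7jw^2\sigma^2)$. Here $a_j$ is the exponential moment of the sum of $wf$ over $j$ states spaced $k$ apart. Hölder's inequality over the $k$ residue classes finishes the proof. ∎

Let $\mathcal G$ be a finite set of $[-1,1]$-valued functions with $\pi(g^2)\le\sigma^2$. Apply the lemma to each $(g-\pi(g))/2$. Chernoff's method and a union bound give, with probability at least $1-\delta$,
$$
\max_{g\in\mathcal G}|\pi_n(g)-\pi(g)|\le C\sigma\sqrt{\frac{\log(2|\mathcal G|/\delta)}{\gamma n}}+\frac{C\log(2|\mathcal G|/\delta)}{\gamma n}. \tag{6}
$$
Integrating this tail gives the same bound in expectation, with $\delta$ replaced by $1$.

### C.2 Proof of Theorem 9

We may assume that $L\le n$, since otherwise the bound is trivial. Put $\epsilon=\delta/(6n)$, and take $\tau$ as in (4). Then $\tau\le CL\gamma^{-1}\log(n/\delta)$, so we may also assume that $\tau\le n$. Let $G$ be given by Theorem 2 for the chain $F,Z_0,Z_s,\dots,Z_\tau$.

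Given $Z_\tau$, the later states are independent of $(F,G)$. By (a), $\mathbb P(F(Z_t)\ne G(Z_t))\le\epsilon$ for each $t\ge\tau$, and $\mathbb E\,\pi(F\ne G)\le\epsilon$. Thus, outside an event of probability $2n\epsilon$, the functions $F$ and $G$ agree on $Z_\tau,\dots,Z_n$, and $\pi(F\ne G)\le1/n$. In that case,
$$
|\pi_n(F)-\pi(F)|\le\frac{\tau}{n}+\frac1n\Big|\sum_{t=\tau}^n\big(G(Z_t)-\pi(G)\big)\Big|.
$$
By (b), the law of $(G,Z_\tau,\dots,Z_n)$ is within $\epsilon$ of a law under which $G$ is independent of the stationary trajectory. Under the latter law, condition on $G$ and apply (6) to this single function, with failure probability $\delta/2$. The total failure probability is at most $(2n+1)\epsilon+\delta/2\le\delta$. ∎

### C.3 Proof of Theorem 10

We may again assume that $L\le n$. We first show that hypotheses that are very close under $\pi$ are also close on the trajectory.

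**Lemma 12.** *Let $q=\lceil C_0n/\delta\rceil$ for a sufficiently large absolute constant $C_0$, and let $\eta=q^{-5}$. With probability at least $1-\delta/2$, all $h,h'\in\mathcal H$ with $\pi(h\ne h')\le\eta$ satisfy*
$$
\pi_n(h\ne h')\le\frac{CL^2\log q}{\gamma n}.
$$

*Proof.* Let $\mathcal D$ be the class of sets $\{h\ne h'\}$ of measure at most $\eta$. Suppose that it shatters a tree of depth $T\ge L$. A pair of experts for $\mathcal H$ determines one branch, by following the exclusive-or of their outputs, and every branch arises in this way. Hence $2^T\le(eT/L)^{2L}$, which fails for $T=10L$. So $\operatorname{Ldim}\mathcal D\le10L$, and Theorem 6 gives
$$
s:=t_{\mathcal D}(\eta)\le CL\gamma^{-1}\log q.
$$

Fix a residue class modulo $s$, and let $Y_1,Y_2,\dots$ be the states among $Z_1,\dots,Z_n$ whose times lie in it. Put $\mu_1=\pi$ and $\mu_j=P^s(Y_{j-1},\cdot)$ for $j\ge2$. By the choice of $s$,
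$$
\mathbb E\sup_{D\in\mathcal D}\mu_j(D)\le2\eta.
$$

We generate this subsequence in rounds. In round $j$, draw $p=q^{11}$ independent candidates from $\mu_j$, and select one uniformly to be $Y_j$. Call the round *bad* if some $D\in\mathcal D$ contains more than a $q^{-2}$ fraction of the candidates. The largest such fraction has expectation at most $2\eta+C\sqrt{L/p}\le Cq^{-5}$. So each round is bad with probability at most $Cq^{-3}$.

Run the experts for $\mathcal D$ on the sequence of all candidates. Its length is at most $q^{12}$, so there are at most $q^{130L}$ experts. An expert *scores* in a round if it gives label $1$ to at most a $q^{-2}$ fraction of the candidates, and the selected candidate is among them. Its labels are fixed before the selection. Therefore it scores with conditional probability at most $q^{-2}$ in each round, and it scores at least $k$ times with probability at most $\binom nkq^{-2k}\le q^{-k}$.

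Take $k=130L+2$. Except with probability $q^{-2}$, no expert scores $k$ times. If, in addition, no round is bad, then every $D\in\mathcal D$ contains fewer than $k$ of the $Y_j$, because some expert agrees with $D$ on all candidates.

Over all residue classes, there are $n$ rounds and at most $n$ nonempty classes. The total failure probability is at most $Cnq^{-3}+nq^{-2}\le\delta/2$. Outside this event, every $D\in\mathcal D$ is visited at most $ks$ times by $Z_1,\dots,Z_n$. ∎

**The high-probability bound.** Take an $\eta$-net $\mathcal N$ of $\mathcal H$, with $\log|\mathcal N|\le Cd\log q$. Apply (6) to each $g\in\mathcal N$, with $\sigma^2=\pi(g)$ and failure probability $\delta/(2|\mathcal N|)$. For any $h\in\mathcal H$, choose $g\in\mathcal N$ with $\pi(h\ne g)\le\eta$. On the event of Lemma 12,
$$
|\pi_n(h)-\pi(h)|\le|\pi_n(g)-\pi(g)|+\eta+\frac{CL^2\log q}{\gamma n}. \tag{7}
$$
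The stated bound follows from $\pi(g)\le\pi(h)+\eta$, $\eta\le1/n$ and $d\le L$.

**The bound in expectation.** Use Lemma 12 with $\delta=1/n$. Put $\eta_j=2^{-2^j}$, and let $J$ be the least index with $\eta_J\le\eta$, so that $2^J\le C\log n$. For $0\le j\le J$, choose an $\eta_j$-net $\mathcal N_j$ with $\log|\mathcal N_j|\le Cd\,2^j$.

Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j-1}$. The difference along a link has second moment at most $\eta_{j-1}$. Set $\eta_{-1}=1$. Applying the expectation form of (6) to $\mathcal N_0$ and to each level of links gives
$$
\mathbb E\max_{g\in\mathcal N_J}|\pi_n(g)-\pi(g)|\le C\sum_{j=0}^J\left(\sqrt{\frac{\eta_{j-1}\,d\,2^j}{\gamma n}}+\frac{d\,2^j}{\gamma n}\right)\le C\sqrt{\frac d{\gamma n}}+\frac{Cd\log n}{\gamma n}.
$$
Now apply (7) with the net $\mathcal N_J$. The failure event of Lemma 12 contributes at most $1/n$ to the expectation. ∎
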